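# PROTECTED SPARSIFICATION IN CONVEX ORDER: THE PRICE OF MATCHING INDEPENDENT SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A protected sparsification of a probability vector $p$ is a random sparse probability vector $Q$ with $AQ=Ap$ on every draw. With $d$ protected directions, $M+d$ atoms are known to match the covariance of $M$ independent samples. We ask how many atoms match those samples under *every convex loss*, with no constant factor. For every instance we construct one such law with

$$\mathbb E|\operatorname{supp}Q|\le M+O(\sqrt{Md}+d),\qquad |\operatorname{supp}Q|\le 2M+O(\sqrt{Md}+d)\ \text{ always}.$$

The first overhead has the optimal order for all $M$ and $d$. The factor two is also necessary: for every $d\ge1$, some instance forces $2M+d-1$ atoms. The main ingredient is a rounding theorem. Any $x\in[0,1]^n$ can be rounded so that $d$ linear equations hold exactly, no convex loss exceeds its expectation under independent rounding, and only $O(\sqrt{nd})$ coordinates stay fractional on average. Maurey's lemma and the scalar and matrix Chernoff bounds therefore survive exact protection with their constants unchanged.

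## 1 INTRODUCTION

Coresets, sampled attention and quadrature rules all trade a dense probability vector $p$ for a sparse random one. The empirical measure $\hat p_M$ of $M$ independent draws comes with the whole theory of independent sums, but it perturbs statistics that one may need to keep, such as class masses. A *protected* vector $Q$ keeps them, in the sense that $AQ=Ap$ always. Wang & Li (2026) showed that, for covariance, the two advantages can be combined. If $A$ has effective rank $d$, then $M+d$ atoms carry an unbiased protected $Q$ whose covariance is at most that of $\hat p_M$, even after $\hat p_M$ is adjusted by regression.

That guarantee holds for all responses but concerns one loss, the squared error. It gives weak control of maximum errors, operator norms and large deviations. To leave the loss unspecified as well, one needs the convex order:

$$Q\le_{\rm cx}\hat p_M\quad\text{means}\quad \mathbb E\phi(Q)\le\mathbb E\phi(\hat p_M)\ \text{ for every convex }\phi .$$

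We ask: *how many atoms does a protected vector need in order to be at least as good as $M$ independent samples for every convex loss?*

**Answer.** Put $\omega_{M,d}=\sqrt{Md}+d$. In the worst case, the average number of atoms is $M+\Theta(\omega_{M,d})$. A budget that holds on every draw lies between $2M+d-1$ and $2M+O(\omega_{M,d})$. Thus, for $1\le d\ll M$, protection is asymptotically free on average, while a single protected statistic already doubles the hard budget.

**Example (one rare class).** Protect the mass of a rare class in a large population. Convex domination means that a true independent sample can be drawn from inside $\operatorname{supp}Q$, with conditional mean $Q$. Occasionally all $M$ samples are rare, so $Q$ holds $M$ rare atoms. It must still give almost all its mass to the common class, and no weight can much exceed $1/M$. That takes $M$ more atoms.

**Contributions.**

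1. **Convex-order budgets (Theorem 1).** One law meets both upper bounds, whatever the dimension of $p$ and the conditioning of $A$. Class constraints give the lower bounds. The best earlier bound we know is the $M(d+1)$ that follows from Carathéodory's theorem.
2. **Protected rounding (Theorem 2).** Independent rounding can be made to satisfy $d$ equations at no cost in any convex loss. We determine the order of the number of coordinates that must stay fractional.
3. **Transfer of sampling inequalities (Corollary 6).** Every bound on a convex functional of $\hat p_M$, or of its regression adjustment, holds for $Q$.

The two proofs that are sketched in the main text are given in full in Appendices B and C.

## 2 RELATED WORK

Appendix A tabulates the nearest statements.

**Protected sparse measures.** Haverbeck et al. (2026) gave protected reweightings with an operator covariance bound. Zhang (2026) found the sharp unprotected coefficient, and Wang & Li (2026) the sharp protected one. We use the model of the last paper, and our rare classes adapt its low-mass anchors. These results concern second moments.

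**Balanced sampling and dependent rounding.** The cube method (Deville & Tillé, 2004) keeps $d$ equations and leaves at most $d$ fractional coordinates. Sub-isotropic rounding (Bansal, 2019) adds Bernstein-type tails for linear functions, with a constant-factor loss in the exponent. Our lower bound shows that no scheme leaving $O(d)$ fractional coordinates can always match independent rounding in convex order. Friedland (2026) keeps exact equations while approximating one prescribed matrix sum. Knowing that sum, he beats independent sampling, which we do not claim to do.

**Convex order.** The model comparison is between sampling without and with replacement (Hoeffding, 1963). The closest recent work is Ercan (2026). He constructs signings of bounded discrepancy that are dominated by a Gaussian of larger variance, and passes to sampling by dyadic pairing. Here the discrepancy is zero and the reference is the independent sample itself.

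**Borrowed tools.** We use random posteriors (Blackwell, 1953), antithetic pairs (Hammersley & Morton, 1956) and the sequential coupling of Marton (1986). Rounding one binary digit at a time follows the idea of Lovász et al. (1986). Repeated halving is standard in discrepancy theory and kernel thinning (Dwivedi & Mackey, 2024).

## 3 CONVEX ORDER AND POSTERIORS

Let $p$ be a positive vector in the simplex $\Delta_k$. Let $\hat p_M=\frac1M\sum_{j\le M}e_{I_j}$, with $I_j\sim p$ independent. The effective rank of $A$ is $d=\operatorname{rank}[\mathbf 1^\top;A]-1$, and we assume $d\ge1$. For a random variable, $\|\cdot\|_t$ is the $L^t$ norm. All constants are absolute.

**Three standard facts.**

- **(F1)** For bounded random vectors, $U\le_{\rm cx}V$ if and only if they can be coupled with $\mathbb E[V\mid U]=U$ (Strassen, 1965). If both lie in $[0,1]^n$, then in this coupling $U_i\in\{0,1\}$ forces $V_i=U_i$.
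- **(F2)** An average of vectors that are each $\le_{\rm cx}V$ is $\le_{\rm cx}V$, however they are coupled. In particular $\hat p_N\le_{\rm cx}\hat p_M$ for $N\ge M$.
- **(F3)** The mean of a bounded random vector is a finite convex combination of points from any set of full probability. When $V$ takes finitely many values, apply this to its conditional law given $U$. We may then take that random law, and $U$, finitely supported, keeping almost-sure properties and finitely many expectations.

**Posteriors.** A *posterior on $n$ slots* is a probability measure $\pi$ on $[k]^n$, with marginals $\pi_j$. Define its slot sizes, mean and excess by

$$s_j=|\operatorname{supp}\pi_j|,\qquad q(\pi)=\frac1n\sum_j\pi_j,\qquad \operatorname{ex}(\pi)=\sum_j(s_j-1).$$

A random posterior is *calibrated* if $\mathbb E\pi=p^{\otimes n}$. A tuple drawn from it is then an independent sample, so

$$q(\pi)\le_{\rm cx}\hat p_n,\qquad|\operatorname{supp}q(\pi)|\le n+\operatorname{ex}(\pi).\tag{1}$$

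**The Carathéodory bound.** Each $\mu\in\Delta_k$ is the mean of a random vertex of $\{q\in\Delta_k:Aq=A\mu\}$, and a vertex has at most $d+1$ atoms. For $\mu=p$, a product of $M$ independent such vertices is calibrated. This gives a protected $Q\le_{\rm cx}\hat p_M$ with at most $M(d+1)$ atoms.

## 4 THE CONVEX-ORDER BUDGETS

**Theorem 1 (Average and hard budgets).** *Let $M,d\ge1$.*

*(a) Every instance $(p,A)$ of effective rank $d$ has a finitely supported protected $Q\le_{\rm cx}\hat p_M$ with*

$$\mathbb E|\operatorname{supp}Q|\le M+C\omega_{M,d}\qquad\text{and}\qquad|\operatorname{supp}Q|\le2M+C\omega_{M,d}\ \text{ always}.$$

*(b) On some instance of effective rank $d$, every protected $Q\le_{\rm cx}\hat p_M$ has $\mathbb E|\operatorname{supp}Q|\ge M+\omega_{M,d}/12$. On some such instance, every protected $Q\le_{\rm cx}\hat p_M$ has at least $2M+d-1$ atoms with positive probability.*

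Linear losses show that $Q$ is unbiased.

### 4.1 ONE STEP: PROTECTED ROUNDING

For $x\in[0,1]^n$, let $B_x$ be a vector of independent bits with mean $x$. A *protected rounding* of $x$ is a random $Z\in[0,1]^n$ with $AZ=Ax$ and $Z\le_{\rm cx}B_x$. Let $\operatorname{frac}(Z)$ count the coordinates in $(0,1)$.

**Theorem 2 (Rounding in convex order).** *Let $d\ge1$ be an integer, $\operatorname{rank}A\le d$, and $v=\sum_i\min(x_i,1-x_i)$. Then $x$ has a protected rounding with*

$$\|\operatorname{frac}(Z)\|_d\le C(\sqrt{vd}+d).$$

*Proof sketch.* Take $x=\frac12\mathbf 1$. Replace a small fixed fraction of the bits by uniform variables, and round those by induction. The discrepancy $W$ then has a density and carries only $O(d)$ bits of information about the outcome. Two runs with discrepancies $W$ and $-W$ can therefore be coupled to agree outside $O(\sqrt{nd})$ coordinates. Their average is protected, and it is dominated by (F2). See Appendix B. □

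Both terms are needed, even for the mean. Protecting $d$ individual fractional coordinates forces the second. For the first, take $x=\frac12\mathbf 1$ and protect the sums over $d$ equal blocks. By (F1), the number of fractional coordinates in a block is at least the deviation of its bit sum from the mean. Hence $\mathbb E\operatorname{frac}(Z)\ge c\sqrt{nd}$.

### 4.2 HALVING: MAKING THE EXCESS CONTRACT

We reach $M$ samples by repeatedly halving a much larger sample. Halving $n$ slots creates excess of order $\sqrt{nd}$, so old excess must shrink by a factor below $1/\sqrt2$.

**Lemma 3 (Protected halving).** *Let $\operatorname{rank}A\le d$, let $n\ge C_1d$ be even, and let $2\le t\le\min\{d,\frac18\log n\}$. For every posterior $\pi$ on $n$ slots there is a finitely supported random posterior $\pi'$ on $n/2$ slots with*

$$Aq(\pi')=Aq(\pi),\qquad\|\operatorname{ex}(\pi')\|_t\le\tfrac23\operatorname{ex}(\pi)+C_1\sqrt{nd}.$$

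*Applied to a calibrated random $\pi$, the step gives a calibrated $\pi'$.*

*Proof sketch.* Pair the slots at random, choose winners by fair coins, and round the coins with Theorem 2. With one coin per pair, the rounding might always leave the largest slots undecided. We therefore give an unusually large slot one coin for each of its possible values. Its partner then survives whole, but a random partner is small on average. See Appendix C. □

**Proposition 4.** *If $\operatorname{rank}A\le d$, $N\ge C_1d$ and $2\le t\le\min\{d,\frac18\log N\}$, there is a finitely supported calibrated posterior on $N$ slots with $Aq(\pi)=Ap$ and $\|\operatorname{ex}(\pi)\|_t\le C_2\sqrt{Nd}$.*

*Proof.* Start from the point mass at an independent sample of size $n=2^LN$, which has excess zero. Apply Lemma 3 $L$ times. The result is calibrated, satisfies $Aq(\pi)=A\hat p_n$, and has

$$\|\operatorname{ex}(\pi)\|_t\le C_1\sum_{j\ge0}(2/3)^j\sqrt{2^{j+1}Nd}=C_2\sqrt{Nd}.$$

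As $L\to\infty$, $A\hat p_n\to Ap$ in probability. Posteriors on $N$ slots form a compact simplex, on which $\operatorname{ex}$ is lower semicontinuous. Take a weak limit point and apply (F3). □

### 4.3 ASSEMBLING THE LAW

Proposition 4 controls the average support. For the hard budget, we break each oversized posterior into single tuples and attach every tuple to a small posterior. One extra slot restores the balance.

*Proof of Theorem 1(a).* **The balancing slot.** We may replace the rows of $A$ by any basis $g_1,\dots,g_d$ of the span of the centered rows. Then $Ap=0$. Choose an Auerbach basis in $L^1(p)$, extend its dual functionals by Hahn–Banach, and center them. This gives functions $u_a$ on $[k]$ with

$$\mathbb E_p|g_a|=1,\qquad|u_a|\le2,\qquad\mathbb E_pu_a=0,\qquad\mathbb E_p[u_ag_b]=\delta_{ab}.$$

For $y\in\mathbb R^d$ with $\ell_1$ norm $|y|_1\le\frac12$, put $\mu_y(i)=p_i(1+\sum_ay_au_a(i))$. This is a probability vector, affine in $y$, with $A\mu_y=y$.

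**Oversized posteriors are rare.** Protect also the row $\gamma=\sum_a|g_a|$, whose mean is $d$. For a large integer constant $C_3$, put

$$d'=d+8,\qquad N=\max\{M,C_3d\},\qquad t=\min\{d',\tfrac18\log N\},\qquad h_0=C_2\sqrt{Nd'} .$$

Proposition 4 gives a calibrated $\pi$ with $Aq(\pi)=0$, $\gamma^\top q(\pi)=d$ and $\|\operatorname{ex}(\pi)\|_t\le h_0\le N/2$.

Call $\pi$ a *host* if $\operatorname{ex}(\pi)\le2h_0$, and *bad* if $\operatorname{ex}(\pi)>N$. By Markov's inequality, hosts have probability at least $\frac12$, and

$$\eta:=\mathbb P(\text{bad})\le(C_2^2d'/N)^{t/2}\le N^{-3}.$$

If $t=\frac18\log N$, the last step holds because large $C_3$ makes the base at most $e^{-48}$. Otherwise $8\le t=d'\le\log N$, so the middle term is at most $(C_2^2\log N/N)^4$, and $N\ge C_3$ suffices.

Let $\lambda=\mathbb E[\pi\mathbf 1_{\rm bad}]$, a measure of mass $\eta$ on $[k]^N$. For a tuple $x$, define

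$$G(x)=\sum_jAe_{x_j},\qquad w(x)=1+2|G(x)|_1,\qquad y(x)=-G(x)/w(x).$$

Every bad posterior protects both $A$ and $\gamma$, and $|G(x)|_1\le\sum_j\gamma(x_j)$. Therefore

$$\sum_x\lambda(x)G(x)=0,\qquad\theta:=\sum_x\lambda(x)w(x)\le\eta(1+2Nd)\le1/N.\tag{2}$$

**Absorbing them.** Define a random posterior $\pi^+$ on $N+1$ slots with two kinds of outcome.

1. Each $\pi$ that is not bad yields $\pi\otimes p$ with its original probability, except that the probabilities of hosts are scaled down to remove total mass $\theta$.
2. For each $x$, with probability $\lambda(x)(1+w(x))$, draw $\pi$ conditioned on being a host and output
$$\frac{\delta_x\otimes p+w(x)\,\pi\otimes\mu_{y(x)}}{1+w(x)} .$$

The probabilities sum to one. Every outcome has $Aq(\pi^+)=0$, because $G(x)+w(x)y(x)=0$. By Eq. (2), $\sum_x\lambda(x)w(x)\mu_{y(x)}=\theta p$. Writing $\nu=\mathbb E[\pi\mid\text{host}]$, we get

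$$\mathbb E\pi^+=(p^{\otimes N}-\lambda-\theta\nu)\otimes p+\lambda\otimes p+\theta\,\nu\otimes p=p^{\otimes(N+1)}.$$

Finally, replace each last factor $p$ or $\mu_y$ by a random vertex with that mean, as in Section 3. This keeps calibration and protection.

Let $Q=q(\pi^+)$. Eq. (1) and (F2) give $Q\le_{\rm cx}\hat p_M$. Outcomes of the first kind have at most $N+\operatorname{ex}(\pi)+d+1\le2N+d+1$ atoms. Those of the second kind have at most $2N+2h_0+2d+2$ atoms and total probability at most $2/N$. Both bounds follow from $N\le M+C_3d$ and $h_0=O(\omega_{M,d})$. □

*Sharpness: proof of Theorem 1(b).* Take classes $0,\dots,d$ of $K$ atoms each. Give class $c$ mass $\alpha_c>0$, spread uniformly, and protect the class masses. Couple $Q$ and $\hat p_M$ by (F1), so that every sampled atom lies in $\operatorname{supp}Q$.

In class $c$, let $S_c$ count the atoms of $Q$ and $N_c$ the samples. Let $V_c=\sum_{i\in c}(MQ_i-1)_+$, and define $V'_c$ likewise from $\hat p_M$. Then

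$$S_c\ge\max\{1,\ M\alpha_c-V_c,\ N_c-V_c'\},\qquad\mathbb E\sum_cV_c\le\mathbb E\sum_cV_c'\le\frac{M^2}{2K}.\tag{3}$$

The last two inequalities use convex order and the expected number of colliding pairs.

First take $\alpha_1=\dots=\alpha_d=1/(2Md)$, so that $M\alpha_0=M-\frac12$. By Eq. (3), $S_0\ge M$ outside an event of probability at most $M^2/K$. The probability that all samples are distinct atoms of class 1 tends to $\alpha_1^M>0$ as $K\to\infty$. For large $K$ both events occur together with positive probability, and then $Q$ has at least $M+M+(d-1)$ atoms. The same instance has $\mathbb E|\operatorname{supp}Q|\ge M+d-o(1)$, which proves the average bound when $d\ge M$.

For $d\le M$, take equal masses. By Eq. (3),

$$\mathbb E|\operatorname{supp}Q|\ge\sum_c\mathbb E\max\{N_c,\mathbb EN_c\}-o(1)=M+\tfrac{d+1}2\,\mathbb E|N_0-\mathbb EN_0|-o(1).$$

The binomial $N_0$ has variance $\sigma^2=Md/(d+1)^2\ge\frac14$. Its fourth central moment is at most $3\sigma^4+\sigma^2\le7\sigma^4$. Hölder's inequality gives $\mathbb E|N_0-\mathbb EN_0|\ge\sigma/\sqrt7$. For large $K$ the overhead is thus at least $\sqrt{Md}/6\ge\omega_{M,d}/12$. □

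**Remark 5 (Exact cases).** The lower bound $2M+d-1$ equals the Carathéodory bound when $d=1$ or $M=1$. In particular, the worst-case hard budget for one protected statistic is exactly $2M$.

## 5 CONSEQUENCES AND SCOPE LIMITS

**Corollary 6 (Transfer).** *The law of Theorem 1(a) has the following properties simultaneously.*

*(i) $Q\le_{\rm cx}\hat p_M-LA(\hat p_M-p)$ for every matrix $L$.*

*(ii) For vectors $v_i$ in any normed space and every $t\ge1$,*
$$\mathbb E\Big\|\sum_i(Q_i-p_i)v_i\Big\|^t\le\mathbb E\Big\|\frac1M\sum_{j\le M}(v_{I_j}-\mathbb Ev_{I_j})\Big\|^t .$$

*(iii) For every closed convex $\mathcal K\subseteq\Delta_k$,*
$$\mathbb P(Q\in\mathcal K)\le\exp\big(-M\inf\{\mathrm{KL}(q\|p):q\in\mathcal K,\ Aq=Ap\}\big).$$

*Proof.* The affine map in (i) preserves convex order and fixes $Q$. The loss in (ii) is convex. For (iii), convexity gives $\mathbb Ee^{Mf^\top Q}\le(\mathbb E_pe^f)^M$ for every $f$. Let $\mathcal K'=\mathcal K\cap\{Aq=Ap\}$, which we may assume nonempty. Markov's inequality gives the exponent $\sup_f\min_{q\in\mathcal K'}(f^\top q-\log\mathbb E_pe^f)$. By the minimax theorem this equals $\min_{\mathcal K'}\mathrm{KL}(q\|p)$. □

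With the least-squares $L$, part (i) gives $\operatorname{Cov}(Q)\preceq C_{p|A}/M$, where $C_{p|A}$ is the residual covariance used by Wang & Li. Part (ii) is Maurey's empirical method (Pisier, 1981) with $d$ exact side constraints. The trace exponential is convex, so the matrix Chernoff and Bernstein bounds transfer too.

**Scope limits.** The construction is existential, and we give no polynomial-time sampler. The constants are large. For squared error alone, Wang & Li need fewer atoms and gain a finite-population factor. The hard budget is determined up to a constant factor in general, and up to $1+o(1)$ when $d=o(M)$. Its second-order term is not determined for $1<d\ll M$.

## 6 CONCLUSION

Exact balance is compatible with every convex guarantee of independent sampling. It costs $\Theta(\sqrt{Md}+d)$ extra atoms on average, and a factor two when the budget must hold on every draw. We leave open whether $2M+d-1$ atoms always suffice, and whether such a law can be sampled efficiently.

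## A COMPARISON WITH THE NEAREST STATEMENTS

| Statement | Constraints | Losses covered | Reference | Atoms |
|---|---|---|---|---|
| Wang & Li, Thm. 1 | Exact | Quadratic | $M$ samples, no loss | $M+d$ |
| Ercan, Thm. 1.1 | Bounded error | All convex | Gaussian of larger variance | Full signing |
| Carathéodory (Section 3) | Exact | All convex | $M$ samples, no loss | $M(d+1)$ |
| Theorem 1 | Exact | All convex | $M$ samples, no loss | $M+O(\omega_{M,d})$ on average, $2M+O(\omega_{M,d})$ always |

## B PROOF OF THE ROUNDING THEOREM

We use Theorem 1.1 of Rudelson & Vershynin (2015). It states that if a random vector has independent coordinates with densities at most 1, then each of its $r$-dimensional orthogonal projections has density at most $C_0^r$, for an absolute $C_0\ge1$.

### B.1 DECOUPLING BITS FROM A SMOOTH STATISTIC

**Lemma 7.** *Let $1\le r\le d\le n$ and let $B$ be uniform on $\{0,1\}^n$. Suppose $W\in\mathbb R^r$ satisfies $\mathbb Ee^{|W|^2/4}\le2^{r/2}$ and has, given $B$, a density at most $\Lambda^{d/2}$. On an extension of the probability space there is a uniform $\tilde B\in\{0,1\}^n$, independent of $W$, whose Hamming distance $H$ from $B$ satisfies $\|H\|_d\le9\Lambda^{1/8}\sqrt{nd}$.*

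*Proof.* Write $\mathbb P(B_i=1\mid W,B_{<i})=(1+\tau_i)/2$. Take independent uniforms $U_i\in[0,1]$, independent of $W$, and realize

$$B_i=\mathbf 1\{U_i\le(1+\tau_i)/2\},\qquad\tilde B_i=\mathbf 1\{U_i\le1/2\}.$$

This coupling can be attached to the original space through its conditional law given $(B,W)$.

Let $\rho_i=1+\tau_i(2B_i-1)$ and $H_i=\mathbf 1\{B_i\ne\tilde B_i\}$. A disagreement has conditional probability $|\tau_i|/2$ and implies $\rho_i\ge1$. Put $\lambda=\sqrt{d/n}$ and $a=e^\lambda-1\le2\lambda$. Then

$$\mathbb E[e^{\lambda H_i}\rho_i^{-1/2}\mid W,U_{<i}]\le\frac{\sqrt{1+\tau_i}+\sqrt{1-\tau_i}}2+\frac{a|\tau_i|}2\le1-\frac{\tau_i^2}8+\frac{a|\tau_i|}2\le1+\frac{a^2}2 .$$

With $\rho=\prod_i\rho_i$, this gives $\mathbb E[e^{\lambda H}\rho^{-1/2}]\le e^{2d}$.

Let $f$ be the density of $W$. Bayes' rule gives $\rho=f(W\mid B)/f(W)$. By Cauchy–Schwarz,

$$\mathbb E\rho^{1/2}\le\Lambda^{d/4}\int f^{1/2}\le\Lambda^{d/4}\Big(\mathbb Ee^{|W|^2/4}\int e^{-|w|^2/4}dw\Big)^{1/2}\le(8\pi\Lambda)^{d/4}.$$

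A second application gives $\mathbb Ee^{\lambda H/2}\le e^d(8\pi\Lambda)^{d/8}$. Since $y^d\le d^de^y$ for $y\ge0$, we obtain $\|H\|_d\le2e(8\pi\Lambda)^{1/8}\sqrt{nd}$. □

### B.2 FROM FAIR BITS TO ARBITRARY MEANS

Fix $d$ and a real $D\ge d$. Let $\mathsf F(n)$ be the following statement: for every $n'\le n$ and every matrix with $n'$ columns and rank at most $d$, the point $\frac12\mathbf 1$ has a protected rounding with $\|\operatorname{frac}\|_d\le\sqrt{n'D}$.

**Lemma 8.** *If $\mathsf F(n)$ holds and $\operatorname{rank}A\le d$, every $x\in[0,1]^n$ has a protected rounding with $\|\operatorname{frac}\|_d\le\kappa(\sqrt{vD}+D)$, where $\kappa=150$.*

*Proof.* Drop the integral coordinates and complement others so that $0<x_i\le\frac12$. Define integers $L_i\ge0$ by $\frac12\le2^{L_i}x_i<1$, so that $\sum_i2^{-L_i}\le2v$. Let $L\ge0$ be the least integer with $2^LD\ge v$. Then $L\le2\sqrt{v/D}$.

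Put $J_i=L_i+L$ and write $x_i=\sum_{j\le J_i}b_{ij}2^{-j}+c_i2^{-J_i}$, with bits $b_{ij}$ and $c_i\in[0,1)$. Define

$$F_i(\xi)=\sum_{j=1}^{J_i}b_{ij}\,\xi_{i1}\cdots\xi_{i,j-1}(1-\xi_{ij})+c_i\,\xi_{i1}\cdots\xi_{iJ_i}.$$

For $\xi_{ij}\in[0,1]$ this lies in $[0,1]$, and it equals $x_i$ when all variables are $\frac12$. Assign $\xi_{ij}$ to round $j-L_i$. Then $F$ is affine in the variables of each round, and all digits in rounds $\ell\le0$ vanish.

**Construction.** Fix the variables round by round, up to round $L$. After round $\ell$, call $i$ *live* if $L_i+\ell\ge0$ and none of its fixed variables is 0. Only live coordinates affect $F$ in the next round. With later variables held at $\frac12$, $AF$ is an affine function of their variables, of rank at most $d$. Round these variables by $\mathsf F(n)$, protecting that function, and give the round's other variables fresh fair bits.

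The output $Z=F(z)$ satisfies $AZ=Ax$. Replace the rounds by fair bits one at a time, starting from the last. No expected convex loss decreases, because $F$ is affine in each round. Hence $Z\le_{\rm cx}F(\xi)$ for fair bits $\xi$. The coordinates of $F(\xi)$ are independent, lie in $[0,1]$ and have mean $x$, so $F(\xi)\le_{\rm cx}B_x$.

**Counting.** In each round, (F1) couples the rounded variables to fair bits independent of the past. Call a live coordinate *pure* if all its fixed variables equal 1. Let $P_\ell$ and $G_\ell$ count the pure and impure live coordinates after round $\ell$.

A sum $S$ of independent bits satisfies $\|S\|_d\le\mathbb ES+d$, by induction from $\mathbb ES^j\le\mathbb ES\cdot\mathbb E(S+1)^{j-1}$. All coupled bits of a pure coordinate equal 1, so

$$\|P_\ell\|_d\le2v2^{-\ell}+D.$$

A coordinate counted by $G_{\ell+1}$ either received a fractional value in that round, or was already impure and has coupled bit 1. Thus $g_\ell=\|G_\ell\|_d$ satisfies

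$$g_{\ell+1}\le\tfrac12g_\ell+D+\sqrt{D(2v2^{-\ell}+D+g_\ell)}\le\tfrac23g_\ell+\sqrt{2vD}\,2^{-\ell/2}+\tfrac72D .$$

Initially $g_\ell=0$, so induction gives $g_\ell\le36\sqrt{vD}\,2^{-\ell/2}+11D$.

A coordinate that is not live after round 0 ends at 0. A pure coordinate that next receives a 0 ends at a binary digit. Hence $\operatorname{frac}(Z)\le P_L+\sum_{\ell=0}^LG_\ell$. The norm of this sum is at most

$$3D+123\sqrt{vD}+11D(L+1)\le150(\sqrt{vD}+D).\qquad\square$$

### B.3 THE ANTITHETIC INDUCTION

*Proof of Theorem 2.* Put

$$R=128\kappa^2,\qquad\Lambda=eRC_0^2,\qquad D=d\max\{R,\,36^2\Lambda^{1/4}\}.$$

By Lemma 8 it suffices to prove $\mathsf F(n)$ for all $n$. For $n\le D$ take $Z=\frac12\mathbf 1$. Now let $n>D$ and assume $\mathsf F(n-1)$. The case $A=0$ is trivial, so we may assume that $A$ has $r$ orthonormal rows, with $1\le r\le d$.

**One smooth run.** Let $s=\lceil n/R\rceil$, so that $d\le s\le2n/R<n$. By Cauchy–Binet, the average of $\det(A_JA_J^\top)$ over $s$-subsets $J$ of the columns is $\binom sr/\binom nr\ge(eR)^{-r}$. Fix $J$ attaining at least this value.

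Let $Y$ have independent coordinates, uniform on $[0,1]$ inside $J$ and fair bits outside. Given $Y$, round $Y_J$ by Lemma 8 and couple the result to bits by (F1). This yields $(Z',B)$ such that $B$ has conditional law $B_Y$, and

$$\mathbb E[B\mid Y,Z']=Z',\qquad AZ'=AY,\qquad\|\operatorname{frac}(Z')\|_d\le\min\{s,\kappa(\sqrt{sD}+D)\}\le2\kappa\sqrt{sD}.$$

The conditional law can be chosen Borel in $Y$. Indeed, $\operatorname{frac}$ is lower semicontinuous, so the valid pairs of a point and a law form a compact set. Unconditionally $B$ is uniform, and $Z'\le_{\rm cx}B$.

Let $W=A(2Y-\mathbf 1)=A(2Z'-\mathbf 1)$. Its law is symmetric. Hoeffding's lemma gives $\mathbb Ee^{\langle u,W\rangle}\le e^{|u|^2/2}$, and averaging over $u\sim N(0,I/2)$ gives $\mathbb Ee^{|W|^2/4}\le2^{r/2}$.

Given $B$, the variables $2Y_i-1$ for $i\in J$ are independent with densities $(1\pm y)/2\le1$, and the others are constant. By the Rudelson–Vershynin bound, $W$ has conditional density at most

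$$C_0^r\det(A_JA_J^\top)^{-1/2}\le\Lambda^{d/2}.$$

Lemma 7 therefore supplies $\tilde B$.

**Its antithetic partner.** Since $W$ is symmetric and independent of $\tilde B$, the pairs $(W,\tilde B)$ and $(-W,\tilde B)$ have the same law. Take the conditional law of $Z'$ given $(W,\tilde B)$, evaluate it at $(-W,\tilde B)$, and draw $Z''$ from it. Then $(Z'',-W,\tilde B)$ has the law of $(Z',W,\tilde B)$.

Let $Z=(Z'+Z'')/2$. Then $A(2Z-\mathbf 1)=0$, and $Z\le_{\rm cx}B$ by (F2). A coordinate of $Z$ is integral whenever both $Z'$ and $Z''$ agree there with $\tilde B$. Moreover, $Z'$ differs from $B$ only at its fractional coordinates. Therefore

$$\|\operatorname{frac}(Z)\|_d\le2\big(2\kappa\sqrt{sD}+9\Lambda^{1/8}\sqrt{nd}\big)\le\tfrac12\sqrt{nD}+\tfrac12\sqrt{nD}.$$

This proves $\mathsf F(n)$. □

## C PROOF OF THE HALVING LEMMA

Put $h=\operatorname{ex}(\pi)$, $T=n+h$ and $\bar s=T/n$. Call slot $j$ *big* if $s_j>20\bar s$. If there are $b$ big slots, of total size $T_b$, then

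$$20\,b\,\bar s\le T_b\le\tfrac{20}{19}h.\tag{4}$$

**Construction.** Pair consecutive slots in a uniformly random permutation. Label each pair $(i,j)$ so that $s_i\ge s_j$. The pair is *heavy* if $i$ is big, and *light* otherwise. A light pair gets one coin. A heavy pair gets one coin for each value in $\operatorname{supp}\pi_i$.

Given a tuple $x\in\operatorname{supp}\pi$, a light pair reads its coin, and a heavy pair reads the coin indexed by $x_i$. The pair's *winner* is $x_i$ if that coin is 1, and $x_j$ otherwise.

Draw $x\sim\pi$ independently of the coins. Given $x$, each winner depends on a single coin. The expected empirical measure of the winners is thus an affine function of the vector $z$ of coin means, and it equals $q(\pi)$ at $z=\frac12\mathbf 1$.

Compose this function with $A$. Apply Theorem 2 independently to the light coins and to the heavy coins, protecting the two corresponding linear parts. By (F1) and (F3), we obtain a finitely supported $z$ and independent fair coins $\beta$ with $\mathbb E[\beta\mid z]=z$. Let $\pi'$ be the conditional law of the winners under $\beta$, given the permutation and $z$. Then $Aq(\pi')=Aq(\pi)$.

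For fixed $x$, different pairs read different fair coins. The winning slots are therefore a uniformly random ordered half of all slots, independent of $x$. So $\mathbb E\pi'$ is the image of $\pi$ under a fixed linear map that sends $p^{\otimes n}$ to $p^{\otimes n/2}$. This proves that calibration is preserved.

**Size of the new slots.** A light pair yields a slot of size at most $\beta s_i+(1-\beta)s_j$, plus $20\bar s$ if its coin is fractional. A heavy pair yields size at most $s_j+\sum_a\beta_a$, plus the number of its fractional coins.

Let $R_1$ and $R_2$ count the fractional light and heavy coins. Let $Y$ be the sum of the smaller size $s_j$ over heavy pairs. Summing over all pairs gives

$$\operatorname{ex}(\pi')\le\tfrac12h+\tfrac12Y+\Xi+20\bar sR_1+R_2.\tag{5}$$

Here, given the permutation, $\Xi$ is a Rademacher sum whose squared coefficients total at most $\frac n2(10\bar s)^2+\frac T4\le51n\bar s^2$. Khintchine's inequality and $t\le d$ give $\|\Xi\|_t\le8\bar s\sqrt{nd}$.

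There are at most $n/2$ light coins and $T$ heavy coins. Theorem 2 therefore gives $\|R_1\|_t=O(\sqrt{nd})$ and $\|R_2\|_t=O(\sqrt{Td})=O(\bar s\sqrt{nd})$.

**Partners of big slots.** We may assume $n\ge20$. The partner of a big slot is uniform among the other slots, so Eq. (4) gives

$$\mathbb EY\le bT/(n-1)\le h/18.$$

Write $Y$ as a sum over all possible pairs of a weight times the indicator that the pair is matched. The squared weights total at most $T_bT$. A pair is matched with probability $1/(n-1)$, and two disjoint pairs with probability $1/((n-1)(n-3))$. Two distinct overlapping pairs are never both matched. Hence

$$\operatorname{Var}Y\le\frac{T_bT}{n-1}+\frac{2(\mathbb EY)^2}{n-3}\le2h+\frac{2h^2}n\le\frac{(h+\sqrt n)^2}{\sqrt n}.$$

Also $0\le Y\le T_b\le2(h+\sqrt n)$. Since $2\le t\le\frac18\log n$, these two bounds give

$$\|Y-\mathbb EY\|_t\le2(h+\sqrt n)\,n^{-1/(2t)}\le2e^{-4}(h+\sqrt n)\le(h+\sqrt n)/18 .$$

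**The contraction.** Insert these estimates in Eq. (5) and use $\bar s=1+h/n$. For an absolute $C'$,

$$\|\operatorname{ex}(\pi')\|_t\le\Big(\tfrac59+C'\sqrt{d/n}\Big)h+C'\sqrt{nd}.$$

Taking $C_1\ge\max\{20,\,C',\,81C'^2\}$ makes the coefficient of $h$ at most $\frac23$, which proves Lemma 3. □
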